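# A short convergence proof for conjugate gradient methods with a closed-form stepsize formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labat and Idier studied a two-parameter family of conjugate gradient methods whose stepsize is given by a fixed number of relaxed Weiszfeld iterations. They assumed a bounded level set, a Lipschitz gradient and quadratic majorants with uniformly bounded positive spectra. For every relaxation factor in $(0,2)$, they proved that the gradient norms have lower limit zero for a subfamily containing the Polak-Ribière-Polyak and Liu-Storey methods, and for the whole family under strong convexity. We prove this theorem, with the same hypotheses, from two short lemmas and one scalar recursion. The proof needs no Armijo condition, no quantitative lower bound on the stepsize and no sufficient descent property. Under the same hypotheses, the recursion also gives convergence rates.

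**Key Words.** Conjugate gradient methods, global convergence, closed-form stepsize, quadratic majorant, Weiszfeld's method.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}\mathcal J(x),\tag{1}$$

for a differentiable function $\mathcal J:\mathbb R^n\to\mathbb R$. Write $g_k=\nabla\mathcal J(x_k)$ and $y_k=g_{k+1}-g_k$. The conjugate gradient (CG) methods studied by Labat and Idier (Ref. 1) start from $d_0=-g_0$ and take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=\pm(-g_{k+1}+\beta_{k+1}d_k).\tag{2}$$

The sign is $+$ if this makes $g_{k+1}^{\mathrm t}d_{k+1}\le0$, and $-$ otherwise. Hence $g_k^{\mathrm t}d_k\le0$ for all $k$. For $k\ge1$, the conjugacy coefficient is

$$\beta_k=g_k^{\mathrm t}y_{k-1}/D_k,\qquad D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_k\,d_{k-1}^{\mathrm t}y_{k-1}-\omega_k\,g_{k-1}^{\mathrm t}d_{k-1},\tag{3}$$

with $\mu_k\in[0,1]$, $\omega_k\in[0,1-\mu_k]$, and the convention $\beta_k=0$ if $D_k=0$. The choices $(\mu_k,\omega_k)=(0,0)$, $(0,1)$ and $(1,0)$ give the Polak-Ribière-Polyak (PRP, Refs. 2, 3), Liu-Storey (LS, Ref. 4) and Hestenes-Stiefel (HS, Ref. 5) methods.

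Fix an integer $I\ge1$ and a relaxation factor $\theta$. The stepsize is $\alpha_k=0$ if $d_k=0$. Otherwise it is $\alpha_k=\alpha_k^I$, where

$$\alpha_k^0=0,\qquad \alpha_k^{i+1}=\alpha_k^i-\theta\,\frac{d_k^{\mathrm t}\nabla\mathcal J(x_k+\alpha_k^id_k)}{d_k^{\mathrm t}Q_k^id_k},\quad 0\le i<I.\tag{4}$$

The matrices $Q_k^i$ are symmetric, and there are constants $\nu_2\ge\nu_1>0$ such that

$$\nu_1\|v\|^2\le v^{\mathrm t}Q_k^iv\le\nu_2\|v\|^2\quad\text{for all }k,\ i,\ v.\tag{5}$$

The case $I=1$ is due to Sun and Zhang (Ref. 6) and Chen and Sun (Ref. 7), who required $\theta$ to be small. Labat and Idier interpreted (4) as Weiszfeld's method on a line. When the $Q_k^i$ define majorants of $\mathcal J$, they obtained convergence for all $I$ and all $\theta\in(0,2)$ (Ref. 1, Theorem 4.1).

Their proof, which builds on Ref. 7, is the only one we know in this generality. It uses nine lemmas and an intermediate theorem. It first bounds $\alpha_k$ above and below by multiples of $\alpha_k^1$ and derives the Armijo condition. Arguing by contradiction, it then shows that $\beta_k\to0$, that the directions are bounded, and that they satisfy an angle condition.

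Later analyses of this stepsize for subspace methods (Refs. 8, 9) assume that a gradient-related direction is available at every iteration, which is not given for (2)–(3). Convergence of the PRP method is also known under specially designed line searches (Refs. 10, 11), which differ from (4).

The proof given here follows two scalars:

$$t_k=\frac{|g_k^{\mathrm t}d_k|}{\|d_k\|},\qquad q_k=\max\left\{1,\frac{|g_k^{\mathrm t}d_k|}{\|g_k\|^2}\right\}.\tag{6}$$

We set $t_k=0$ if $d_k=0$, and we use $q_k$ only when $g_k\ne0$. Under the hypotheses of the theorem, we show that $t_k\to0$ and that, for some constant $B$,

$$q_k\|g_k\|\le B\,(t_{k-1}+t_k)\,q_{k-1}.$$

If the gradients stayed away from zero, $q_k$ would tend to zero, although it is at least $1$.

Section 2 lists the assumptions. Section 3 contains the only lemma needed on the stepsize, and Section 4 completes the proof. Section 5 compares the argument with the original one and derives the rates. No result from the literature is used in the proofs.

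## 2 Preliminaries

The hypotheses are those of Ref. 1. The level set $L=\{x:\mathcal J(x)\le\mathcal J(x_0)\}$ is supposed bounded, and $N$ is a neighborhood of $L$, not necessarily convex. Since $\mathcal J$ is continuous, $L$ is compact and $\mathcal J$ attains its minimum.

**Assumption 1.** *There is $\mu>0$ such that $\|\nabla\mathcal J(x)-\nabla\mathcal J(x')\|\le\mu\|x-x'\|$ for all $x,x'\in N$.*

**Assumption 2.** *Assumption 1 holds, and there is $\lambda>0$ such that $[\nabla\mathcal J(x)-\nabla\mathcal J(x')]^{\mathrm t}(x-x')\ge\lambda\|x-x'\|^2$ for all $x,x'\in N$.*

**Assumption 3.** *For all $k$, $i$ and all $x,x'\in N$,*

$$\mathcal J(x')\le\mathcal J(x)+(x'-x)^{\mathrm t}\nabla\mathcal J(x)+\tfrac12(x'-x)^{\mathrm t}Q_k^i(x'-x).$$

Assumption 2 will be needed for convergence only if some $\mu_k$ is nonzero. We use the constants

$$\eta=\theta(2-\theta)/(2\nu_2),\qquad K=(1+\theta\mu/\nu_1)^I.$$

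## 3 Properties of the stepsize

The slope $t_k$ controls both the decrease of the objective and the change in the gradient.

**Lemma 3.1.** *Let Assumptions 1 and 3 hold, and let $\theta\in(0,2)$. For every $k$, the segment $[x_k,x_{k+1}]$ lies in $L$, and*

$$\mathcal J(x_{k+1})\le\mathcal J(x_k)-\eta\,t_k^2,\tag{7}$$

$$t_k+\|y_k\|\le K\,t_k.\tag{8}$$

*Proof.* By induction on $k$, we may suppose that $x_k\in L$. The case $d_k=0$ is trivial. Otherwise, put

$$u=d_k/\|d_k\|,\qquad z_i=x_k+\alpha_k^id_k,\qquad p_i=u^{\mathrm t}\nabla\mathcal J(z_i),\qquad a_i=u^{\mathrm t}Q_k^iu\in[\nu_1,\nu_2].$$

Then $|p_0|=t_k$, and (4) reads $z_{i+1}=z_i-\theta(p_i/a_i)u$.

Suppose that $z_i\in L$, and let $z(\tau)=z_i-\tau(p_i/a_i)u$ for $\tau\in[0,\theta]$. Whenever $z(\tau)\in N$, Assumption 3 gives

$$\mathcal J(z(\tau))\le\mathcal J(z_i)-\tau(2-\tau)\,p_i^2/(2a_i)\le\mathcal J(z_i).\tag{9}$$

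Thus $z(\tau)$ belongs to the closed set $L$ if and only if it belongs to the interior of $N$. The set of such $\tau$ is closed and open in $[0,\theta]$ and contains $0$, so it is the whole interval.

By induction on $i$, the path through $z_0,\dots,z_I$ stays in $L$, and $\mathcal J(z_i)$ is nonincreasing. This path lies on a line, so it covers $[x_k,x_{k+1}]$. Taking $i=0$ and $\tau=\theta$ in (9) gives (7).

Finally, let $e_i=t_k+\|\nabla\mathcal J(z_i)-g_k\|$, so that $|p_i|\le e_i$. By Assumption 1,

$$e_{i+1}\le e_i+\mu\|z_{i+1}-z_i\|\le(1+\theta\mu/\nu_1)\,e_i .$$

Hence $e_I\le Ke_0$, which is (8). ∎

**Remark 3.1.** Lemma 3.1 does the work of Lemmas 3.1, 3.4 and 4.1 of Ref. 1. Estimating the decrease and the length of each inner step directly from the majorant is standard; see Ref. 9, Lemmas 3 and 4.

## 4 Global convergence

We treat the following two situations together:

- **(i)** $\mu_k=0$ for all $k$. We then set $C=K$.
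- **(ii)** Assumption 2 holds. We then set $C=\max\{K,\mu/\lambda\}$.

**Lemma 4.1.** *Let the hypotheses of Lemma 3.1 hold, together with (i) or (ii). If $g_k\ne0$, then*

$$\|\beta_{k+1}d_k\|\le C\,q_k\,\|g_{k+1}\|.\tag{10}$$

*Proof.* If $y_k=0$, then $\beta_{k+1}=0$. So let $y_k\ne0$. By (8), $t_k>0$, and therefore $M=\|y_k\|\|d_k\|$ is positive.

The denominator $D_{k+1}$ is a convex combination of $-g_k^{\mathrm t}d_k$, $\|g_k\|^2$ and, in case (ii) only, $d_k^{\mathrm t}y_k$. We check that each of these is at least $M/(Cq_k)$. For the first two, (6) and (8) give

$$-g_k^{\mathrm t}d_k=t_k\|d_k\|\ge M/K,\qquad \|g_k\|^2\ge|g_k^{\mathrm t}d_k|/q_k\ge M/(Kq_k).$$

In case (ii), $\mathcal J$ is convex on $[x_k,x_{k+1}]\subset N$. With (7), this gives $\alpha_kg_k^{\mathrm t}d_k\le\mathcal J(x_{k+1})-\mathcal J(x_k)<0$, so $\alpha_k>0$. Assumptions 2 and 1 then yield

$$d_k^{\mathrm t}y_k\ge\lambda\|x_{k+1}-x_k\|\|d_k\|\ge(\lambda/\mu)M.$$

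Consequently $D_{k+1}\ge M/(Cq_k)>0$, and $\|\beta_{k+1}d_k\|\le\|g_{k+1}\|M/D_{k+1}\le Cq_k\|g_{k+1}\|$. ∎

**Theorem 4.1** (Labat and Idier). *Let $x_k$ be generated by (2)–(5) with $I\ge1$ and $\theta\in(0,2)$. Suppose that $L$ is bounded and that Assumptions 1 and 3 hold. If $\mu_k=0$ for all $k$, as in the PRP and LS methods, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*If Assumption 2 holds, the same conclusion is true for all sequences $\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$, including the HS method.*

*Proof.* Let $k\ge1$ be such that $g_{k-1}$ and $g_k$ are nonzero. By (2),

$$\|g_k\|^2=\mp g_k^{\mathrm t}d_k+\beta_kg_k^{\mathrm t}d_{k-1}.$$

By (8), $|g_k^{\mathrm t}d_{k-1}|\le(t_{k-1}+\|y_{k-1}\|)\|d_{k-1}\|\le Kt_{k-1}\|d_{k-1}\|$. Therefore

$$q_k\|g_k\|^2=\max\{\|g_k\|^2,|g_k^{\mathrm t}d_k|\}\le t_k\|d_k\|+Kt_{k-1}\|\beta_kd_{k-1}\|.$$

By (2) and (10), both $\|d_k\|$ and $\|\beta_kd_{k-1}\|$ are at most $(1+C)q_{k-1}\|g_k\|$. Dividing by $\|g_k\|$ and setting $B=K(1+C)$, we obtain

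$$q_k\|g_k\|\le B\,(t_{k-1}+t_k)\,q_{k-1}.\tag{11}$$

Since $\mathcal J$ is bounded below, (7) implies $t_k\to0$. If $\liminf\|g_k\|$ were positive, (11) would give $q_k\le q_{k-1}/2$ for all large $k$. This contradicts $q_k\ge1$. ∎

**Remark 4.1.** Several ingredients are classical. The bound by $\mu/\lambda$ in Lemma 4.1 follows the argument of Polak and Ribière (Ref. 2). The use of a small $y_k$ to control $\beta_{k+1}$ is the idea behind Property (∗) of Gilbert and Nocedal (Ref. 12), and it also drives Refs. 1, 6, 7. Al-Baali (Ref. 13) used a recursion on $g_k^{\mathrm t}d_k/\|g_k\|^2$ for the Fletcher-Reeves method. Dai et al. (Ref. 14) paired two consecutive slopes to dispense with sufficient descent. What we add is the combination of these ideas in the bound (10) and the multiplicative recursion (11).

## 5 Discussion

### 5.1 Comparison with the original proof

Three observations account for the shorter argument.

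First, the initial inner step already gives the decrease (7), and the later ones cannot undo it. The Armijo condition (Ref. 1, Lemma 3.5) is therefore unnecessary. The sign of $\alpha_k$ (Ref. 1, Lemma 3.2) matters only in case (ii), where convexity determines it.

Second, each term of the denominator is compared with $\|y_k\|\|d_k\|$. The length of the step cancels from the HS term, so the lower bound on the stepsize (Ref. 1, Lemma 3.3) and the estimates that depend on it disappear. The weights $\mu_k,\omega_k$ enter only through a convex combination, which removes the case distinction on $\mu_k+\omega_k$ in Lemma 4.4 of Ref. 1.

Third, (11) gives the contradiction at once. We never show that $\beta_k\to0$, that $d_k$ or $g_k$ is bounded, or that an angle condition holds. In particular, the boundedness of $L$ serves in Theorem 4.1 only to bound $\mathcal J$ from below.

### 5.2 Rates of convergence

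This subsection is not needed for Theorem 4.1. It shows that (11) also gives quantitative information, which the proof in Ref. 1 does not provide. Let $E_k=\mathcal J(x_k)-\min\mathcal J$.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, in case (i) or (ii), we have for every $m\ge1$*

$$\min_{1\le k\le m}\|g_k\|^2\le\frac{4B^2E_0}{\eta\,m}.$$

*In case (ii), we also have $E_{m+1}\le(1+\rho)^{-m/2}E_0$, where $\rho=\eta\lambda^2/(\nu_2B^2)$.*

*Proof.* By (7), $(t_{k-1}+t_k)^2\le2(E_{k-1}-E_{k+1})/\eta$. We claim that

$$\prod_{k=1}^m\|g_k\|^2\le(2B^2/\eta)^m\prod_{k=1}^m(E_{k-1}-E_{k+1}).\tag{12}$$

This is trivial if $g_m=0$. Otherwise $g_0,\dots,g_m$ are all nonzero, since $g_k=0$ forces $g_{k+1}=0$ by (8). Then (12) follows by squaring and multiplying the inequalities (11), because $q_0=1\le q_m$.

The factors $E_{k-1}-E_{k+1}$ are nonnegative and their sum is at most $2E_0$. The inequality between arithmetic and geometric means gives the first assertion.

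In case (ii), let $x^*\in L$ minimize $\mathcal J$, and suppose that $E_{m+1}>0$, as we may. Assumption 3 at $x^*$ and Assumption 2 give

$$E_{k+1}\le E_k\le\tfrac12\nu_2\|x_k-x^*\|^2\le\nu_2\|g_k\|^2/(2\lambda^2).$$

By (12), the numbers $b_k=E_{k-1}/E_{k+1}-1$, $1\le k\le m$, are positive and have geometric mean at least $\rho$. Since $s\mapsto\log(1+e^s)$ is convex and increasing,

$$(1+\rho)^m\le\prod_{k=1}^m(1+b_k)=\frac{E_0E_1}{E_mE_{m+1}}\le\frac{E_0^2}{E_{m+1}^2}.\qquad∎$$

The constant $B$ grows exponentially with $I$, and we make no claim that these bounds are sharp. For worst-case rates of the PRP method with exact line search, see Ref. 15.
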